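# Null Controllability and Finite-Time Stabilization of a Delayed Shoreline–Bathymetry System with an Actuated Transect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null controllability is studied for a parabolic system in which a delayed, localized input acts on a one-dimensional shoreline coupled to an unactuated two-dimensional bathymetry. No coercivity or small-gain condition is imposed. The whole state can be steered to zero under two hypotheses on one arbitrarily thin actuated cross-shore strip, during an arbitrarily short interval after the delay. First, the bathymetric reaction coefficient is there the sum of a nonresonant cross-shore profile and a function of the remaining variables. Second, the coupling into the bathymetry is there Lipschitz, nontrivial, and satisfies an explicit anchoring condition. Elsewhere the coefficients are only bounded. Every nonconstant monotone concave $H^2$ profile is nonresonant. If the additive form holds everywhere and the coupling hypothesis holds at all times, the minimal control time is the maximum of the delay and an explicit cross-shore time. For known coefficients, a sampled predictor feedback then achieves every larger settling time.

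## 1. Introduction

Cissé and Boutayeb [1] introduced a model in which a shoreline equation on an interval and a bathymetric equation on a rectangle interact through first-order terms. The input reaches only the shoreline, after a delay $D$. Their predictor feedback is exponentially stabilizing when the bathymetric operator is coercive and the interaction has small gain. The bathymetry is thus stable by assumption, and whether the shoreline can control it is left open.

Delayed stabilization of parabolic equations is understood under a Fattorini–Hautus condition in the autonomous case [2]. In the nonautonomous case, a predictor applies once a delay-free stabilizer is known [3]. Both results presuppose that the input reaches the unstable dynamics, which is the issue here.

Null controllability through first-order couplings has been obtained for finitely many equations on a common domain [4, 5]. The results of [6, 7] for hetero-dimensional fluid–structure models use a control in the higher-dimensional domain. The closest results concern cylinders [8, 9, 10], where moment methods give null controllability and minimal times of the type discovered by Dolecki [11]. Those methods require an autonomous, tensorized operator.

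The present system has neither property. Moreover, the shoreline forces the bathymetry by a term independent of the cross-shore variable. Infinitely many cross-shore modes must therefore be controlled by one function of $(x,t)$, and all of them feed back into the shoreline. The main step below separates these modes locally, by converting their observed sum into the source of an auxiliary heat equation.

The contributions are as follows, with the hypotheses defined in Section 2.2.

- **Null controllability.** One anchored actuated transect with a nonresonant profile, available after the delay, suffices to steer the full state to zero (Theorem 7). The couplings and the bathymetric instability may be arbitrarily large.
- **Explicit profiles.** Nonresonance holds for all nonconstant monotone concave profiles in $H^2$, and on an open dense subset of $H^2$ (Proposition 1).
- **Exact minimal time.** For a globally additive reaction coefficient and a permanent anchored transect, the minimal time is $\max\{D,T_q\}$ (Theorem 8). The cross-shore time $T_q$ takes every value in $[0,\infty]$.
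- **Finite-time feedback.** Under these global hypotheses, or with uniformly recurring anchored nonresonant transects, a predictor feedback brings the state to rest (Theorem 10). If the actuator is bounded away from zero on an interval, any given decay rate is attainable for an open dense set of bounded uniformly continuous bathymetric coefficients (Corollary 11).

Section 2 presents the model and the hypotheses. Section 3 develops the observability, controllability and feedback results. Section 4 treats the example of [1], and Section 5 concludes.

## 2. Mathematical Model and Structural Properties

### 2.1 Mathematical Model

Let $I=(0,\ell)$, $\Omega=I\times(0,d)$ and $D>0$. The system of [1] is

$$
\begin{aligned}
u_t&=\epsilon_1u_{xx}+\alpha_1u-\int_0^d\lambda_1v_x\,dy+g(x)U(x,t-D),\\
v_t&=\epsilon_2v_{xx}+\bar\epsilon_2v_{yy}+\alpha_2v-\lambda_2u_x,
\end{aligned}\tag{1}
$$

with homogeneous Dirichlet conditions for $u$ and Neumann conditions for $v$. The diffusivities are positive constants. The functions $g(x)$, $\alpha_1(x,t)$, $\lambda_2(x,t)$, $\alpha_2(x,y,t)$ and $\lambda_1(x,y,t)$ are real, measurable and bounded.

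Set $X=L^2(I)$, $\mathcal H=X\times L^2(\Omega)$ and $\mathcal V=H_0^1(I)\times H^1(\Omega)$. With $\xi=(u,v)$ and $z(s,t)=U(t-D+s)$, the full state is

$$\Xi=(\xi,z)\in\mathcal H\times L^2(0,D;X).$$

The system is *null controllable at time* $T$ if every $\Xi(0)$ can be steered to $\Xi(T)=0$ by some $U\in L^2(0,T;X)$. This is impossible for $T<D$, because $z(T)$ then contains part of the initial history.

After reversing time about $T$, and keeping the names of the coefficients, the adjoint system is

$$
\begin{aligned}
p_t&=\epsilon_1p_{xx}+\alpha_1p+\partial_x\Big(\lambda_2\int_0^d b(y)\varphi\,dy\Big),\\
\varphi_t&=\epsilon_2\varphi_{xx}+\bar\epsilon_2\varphi_{yy}+\alpha_2\varphi+\partial_x(\lambda_1p),
\end{aligned}\tag{2}
$$

with $b\equiv1$. It is understood variationally in $\mathcal V'$. The proof of Theorem 8 requires general $b\in L^2(0,d)$ and $\lambda_1\in L^\infty_{x,t}L^2_y$, so these are allowed in (2). For $b\equiv1$,

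$$
\langle\xi(T),(p,\varphi)(0)\rangle=\langle\xi(0),(p,\varphi)(T)\rangle+\int_0^T\langle U(T-t-D),gp(t)\rangle\,dt.\tag{3}
$$

Write $N(t)=\|(p,\varphi)(t)\|_{\mathcal H}$. If a source $\mathfrak f\in L^2(t_0,t_1;\mathcal V')$ is added to (2), the usual energy estimate gives

$$
\sup_{[t_0,t_1]}N+\|(p,\varphi)\|_{L^2(t_0,t_1;\mathcal V)}\le C\big(N(t_0)+\|\mathfrak f\|\big).\tag{4}
$$

The constant is uniform for bounded $t_1-t_0$, and the same estimate holds for (1).

Throughout, $p$ is extended oddly across $x=0,\ell$. The function $\varphi$ and all coefficients are extended evenly across $x=0,\ell$ and $y=0,d$. Then (2) holds in distributions for $x\in\mathbb R$ and $y\in\mathbb T:=\mathbb R/2d\mathbb Z$, and is $2\ell$-periodic in $x$.

### 2.2 Structural Properties

Let $\omega\subset\mathbb R$ be a bounded open interval and $J\subset\mathbb R_+$ an open interval. The set $\omega\times J$ is an **actuated transect with profile** $q\in L^\infty(0,d)$ if:

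- $|g|\ge g_0>0$ on $\omega$;
- $\alpha_2=q(y)+\beta(x,t)$ on $\omega\times(0,d)\times J$, for some $\beta$;
- $\lambda_2$ is Lipschitz on $\omega\times J$, and bounded away from zero on $\omega_1\times J$ for some open interval $\omega_1\Subset\omega$.

The coupling in the first equation of (2) is differentiated, so a constant of integration must be recovered. The transect is **anchored** if one of the following holds.

**(A1)** There are $x_0\in\omega$ and $\kappa,r_0>0$ such that, for $0<r<r_0$ and $t\in J$,

$$|\lambda_2(x_0+r,t)+\lambda_2(x_0-r,t)-2\lambda_2(x_0,t)|\ge\kappa r|\lambda_2(x_0,t)|.$$

**(A2)** The function $\beta$ is independent of $x$, and there is an interval $\omega_0\Subset\omega$ with the following property. For each $\delta>0$ there is $c_\delta>0$ such that, for all $t\in J$, $j\ge0$ and polynomials $\Pi$ of degree at most $j$,

$$\|\lambda_2(\cdot,t)\Pi-1\|_{L^2(\omega_0)}\ge c_\delta e^{-\delta j}.$$

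Condition (A1) holds at a fixed zero or a uniform corner of $\lambda_2$. By the even extension, it also holds for smooth $\lambda_2=\lambda_2(x)$ when the actuator reaches $x=0$ and $\lambda_2'(0)\ne0$.

The inequality in (A2) is a failure of quasi-analyticity in Bernstein's sense, and is typical for smooth coefficients. Indeed, let $\lambda_2=\lambda_2(x)$ be smooth and nonvanishing. Add to $1/\lambda_2$ on $\omega_0$ the smooth function $a\sum_j\varsigma_je^{-\sqrt j}L_j$, where $a>0$ is small, the $L_j$ are orthonormal Legendre polynomials, and the $\varsigma_j$ are independent and uniform on $[-1,1]$. By the Borel–Cantelli lemma, almost surely the $j$th Legendre coefficient of the result has modulus at least $aj^{-2}e^{-\sqrt j}$ for all large $j$. This gives the inequality.

Let $\mu_0<\mu_1<\cdots$ be the Neumann eigenvalues of $A_q=-\bar\epsilon_2\partial_{yy}-q$, with orthonormal eigenfunctions $\psi_k$. For $q=0$ they are denoted by $\nu_k=\bar\epsilon_2(k\pi/d)^2$ and $e_k$. One has $|\mu_k-\nu_k|\le\|q\|_\infty$. Set $b_k=\langle b,\psi_k\rangle$. The profile is **nonresonant** if, for $b\equiv1$ and some $C$,

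$$|b_k|\ge e^{-C(k+1)},\qquad k\ge0.\tag{5}$$

For $b\equiv 1$, integration of the eigenvalue equation gives

$$\mu_kb_k=-\langle q,\psi_k\rangle.\tag{6}$$

A constant profile has $b_k=0$ for all $k\ge1$. A slope removes this degeneracy.

**Proposition 1 (Nonresonant profiles).** *Let $b\equiv1$.*

*(i) If $q\in H^2(0,d)$ is nonconstant, monotone and concave, then $|b_k|\ge c(k+1)^{-6}$ for all $k$, with $c>0$.*

*(ii) The nonresonant profiles contain an open dense subset of $H^2(0,d)$.*

*Proof.* (i) By symmetry, let $q$ be nondecreasing. Normalize $\psi=\psi_k$ by $\psi(0)>0$. Since $\psi_0>0$, assume $k\ge1$. Then $\psi''+Q\psi=0$, where $Q=(\mu_k+q)/\bar\epsilon_2$. As $\psi$ changes sign, $Q(d)>0$.

Let $y_1$ maximize $\psi$ between $0$ and its first zero. Then $\psi'(y_1)=0$ and $Q(y_1)\ge0$, so concavity gives $Q(y)\ge c(y-y_1)$ on $(y_1,d]$. On this interval, $R=1/Q$ satisfies

$$R'\le0,\qquad R''\ge2Q'^2Q^{-3}.$$

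Put $\Psi=\psi(y_1)-\psi$. If $Q(y_1)=0$, then $\Psi'=O((y-y_1)^2)$ and $\Psi=O((y-y_1)^3)$. In every case, $R\Psi'$ and $R'\Psi$ therefore tend to zero at $y_1$.

The Sonin–Pólya identity $(\psi^2+R\psi'^2)'=R'\psi'^2\le0$ gives $|\psi|\le\psi(y_1)$ on $[y_1,d]$. Hence $\Psi\ge0$ there. Two integrations by parts yield

$$
\int_{y_1}^d\psi=\int_{y_1}^dR\Psi''=-R'(d)\Psi(d)+\int_{y_1}^dR''\Psi\ge2\int_{y_1}^d\frac{Q'^2}{Q^3}\Psi.
$$

If $y_1>0$, then $b_k\ge\int_0^{y_1}\psi>0$. If $y_1=0$, the last integral is positive, because $Q'$ and $\Psi$ are positive just to the right of $0$. Thus $b_k>0$ for every $k$.

For large $k$ one has $Q>0$, so $y_1=0$ and $\psi_k(0)=\|\psi_k\|_\infty\ge d^{-1/2}$. Since $\psi_k\rightharpoonup0$,

$$b_k\ge ck^{-6}\int_0^dq'^2\,(\psi_k(0)-\psi_k)\ge c'k^{-6}.$$

(ii) Substituting the eigenvalue equation into (6) and integrating by parts gives

$$\mu_k^2b_k=-\bar\epsilon_2[q'\psi_k]_0^d+\langle\bar\epsilon_2q''+q^2,\psi_k\rangle.$$

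The classical expansion $\psi_k=\sqrt{2/d}\cos(k\pi y/d)+O(1/k)$ is uniform in $y$ and on bounded sets of profiles. Consequently, every $q$ with $|q'(0)|\ne|q'(d)|$ has an $H^2$ neighborhood on which $|b_k|\ge ck^{-4}$ for all $k\ge k_0$. Such profiles are dense.

The eigenvalues are simple, so each $b_k$ is real analytic in $q$. By (i), it is not identically zero. Removing the zero sets of $b_0,\dots,b_{k_0-1}$ leaves an open dense subset of that neighborhood. ∎

For $b\equiv1$, define the **cross-shore time**

$$T_q=\limsup_{k\to\infty}\frac{\log(1/|b_k|)}{\mu_k},$$

with $T_q=\infty$ if some $b_k$ vanishes. Nonresonant profiles have $T_q=0$.

**Proposition 2 (Range of the cross-shore time).** *Every $T_*\in[0,\infty]$ equals $T_q$ for some continuous profile of arbitrarily small supremum norm with all $b_k\ne0$.*

*Proof.* For small $\delta>0$, consider the compact convex subset of $C[0,d]$

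$$\mathcal K=\Big\{\sum_{j\ge1}c_je_j:\ |c_j|\le\delta j^{-2}\Big\}.$$

For $q\in\mathcal K$, the identity $(\nu_j-\mu_k)\langle\psi_k,e_j\rangle=\langle q\psi_k,e_j\rangle$ gives $|\langle\psi_k,e_j\rangle|\le C\delta/|j^2-k^2|$ for $j\ne k$. With the appropriate sign of $\psi_k$, it follows that $|\langle\psi_k,e_k\rangle-1|\le C\delta$.

Splitting the sum at $j=k/2$ shows that $\sum_{j\ge1,\,j\ne k}j^{-2}|j^2-k^2|^{-1}\le Ck^{-2}$. Hence $R_k(q)=\langle q,\psi_k-e_k\rangle$ satisfies $|R_k(q)|\le C\delta^2k^{-2}$.

Take $B_k=\frac\delta2k^{-2}e^{-T_*\nu_k}$, or $B_k=\frac\delta2k^{-2}e^{-k^3}$ if $T_*=\infty$. The map $q\mapsto\sum_{k\ge1}(B_k-R_k(q))e_k$ is continuous from $\mathcal K$ to itself, so it has a fixed point by Schauder's theorem. At this point $\langle q,\psi_k\rangle=B_k$, and (6) gives $b_k=-B_k/\mu_k$ for $k\ge1$. Finally, $b_0>0$. ∎

## 3. Null Controllability and Predictor-Based Stabilization

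Below, $C$ and $c$ denote positive constants. They depend on the coefficients only through their bounds and the data in the hypotheses. They never depend on $h$, $\tau$ or the solution.

### 3.1 Observability from a Transect

The first lemma is a form of the Carleman estimates of [12, 13]. A proof is included because a periodic variable and the dependence on $h$ are both needed.

**Lemma 3 (Carleman estimate).** *Let $K$ be a compact subset of $\mathbb R$, $\mathbb R^2$ or $\mathbb R\times\mathbb T$, and let $\eta$ be smooth with $\nabla\eta\ne0$ on $K$. Let $\Delta_\epsilon$ be a Laplacian with constant positive diagonal coefficients. Fix a sufficiently large $\gamma$ and any $A>0$, and set*

$$\rho=e^{\gamma\eta},\qquad\Phi=\tau(\rho-At^2/h^2).$$

*There is $C$ such that, for $0<h\le1$ and $\tau\ge C/h$,*

$$\tau^{3/2}\|e^\Phi w\|\le C\big(\|e^\Phi f\|+\tau\|e^\Phi F\|\big)$$

*whenever $w\in L^2_tH^1$ and $f,F\in L^2$ are supported in $K\times[-h/2,h/2]$ and satisfy $w_t-\Delta_\epsilon w=f+\partial_xF$. The norms are space–time $L^2$ norms.*

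*Proof.* Rescale so that $\Delta_\epsilon=\Delta$. Choose a bounded open set $\mathcal O\supset K$ with $\nabla\eta\ne0$ on $\overline{\mathcal O}$.

First let $F=0$, and allow any compact support in $\mathcal O\times(-h,h)$. By mollification, $w$ may be taken smooth. For $W=e^\Phi w$, one has $e^\Phi f=SW+\mathcal AW$, where

$$S=-\Delta-|\nabla\Phi|^2-\Phi_t,\qquad\mathcal A=\partial_t+2\nabla\Phi\cdot\nabla+\Delta\Phi.$$

Since $\nabla\Phi_t=0$, integration by parts gives

$$
2\langle SW,\mathcal AW\rangle=\iint4\nabla^2\Phi(\nabla W,\nabla W)+\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)+\Phi_{tt}-\Delta^2\Phi\big)W^2.
$$

With $\sigma=\tau\gamma\rho$, one has $\nabla\Phi=\sigma\nabla\eta$ and $\nabla^2\Phi=\sigma(\gamma\nabla\eta\otimes\nabla\eta+\nabla^2\eta)$. Therefore

$$
\|e^\Phi f\|^2\ge\|SW\|^2+(c_0\gamma-C_0)\iint\sigma^3W^2-C_0\iint\sigma|\nabla W|^2-C\tau h^{-2}\|W\|^2.
$$

Expanding $\langle SW,\sigma W\rangle$ gives

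$$C_0\iint\sigma|\nabla W|^2\le\|SW\|^2+C_1\iint\sigma^3W^2+C\tau^2h^{-1}\|W\|^2.$$

The constants $c_0,C_0,C_1$ do not depend on $\gamma$. Taking first $\gamma$ and then $\tau h$ large proves the case $F=0$.

In general, let $r$ solve $r_t-\Delta r+B\tau^2r=\partial_xF$ in $\mathcal O\times(-h,h)$, with zero initial and Dirichlet data. Since $|\nabla\Phi|^2+|\Phi_t|\le C\tau^2$, testing with $e^{2\Phi}r$ gives, for a large fixed $B$,

$$\|e^\Phi\nabla r\|+\tau\|e^\Phi r\|\le C\|e^\Phi F\|.$$

Take $\zeta\in C_c^\infty(\mathcal O\times(-h,h))$ equal to one near $K\times[-h/2,h/2]$, with bounded spatial derivatives and $|\zeta_t|\le C/h$. Then

$$(\partial_t-\Delta)(w-\zeta r)=f+(B\tau^2\zeta-\zeta_t+\Delta\zeta)r+2\nabla\zeta\cdot\nabla r.$$

The first case, applied to $w-\zeta r$, and the bound on $r$ finish the proof. ∎

From now on, $\chi\in C_c^\infty(-h/2,h/2)$ equals one on $[-h/4,h/4]$ and satisfies $0\le\chi\le1$ and $|\chi'|\le C/h$.

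The next result recovers a two-dimensional solution from one cross-shore average, with no lateral boundary condition. The use of an auxiliary variable is inspired by Lebeau and Robbiano [14]. Here that variable replaces $y$ and the equation remains parabolic, which permits a rough time-dependent potential.

**Proposition 4 (Separation of cross-shore modes).** *Let $q$ and $\beta$ be bounded, let $b\in L^2(0,d)$ satisfy (5), and let $\omega_1$ be a bounded open interval. There are an open interval $\omega_2\Subset\omega_1$, a number $a\in(0,1/4)$ and $C$ with the following property. Let $0<h\le1$, and let $f\in L^2_tH^1$ solve*

$$f_t=\epsilon_2f_{xx}+\bar\epsilon_2f_{yy}+(q(y)+\beta(x,t))f\tag{7}$$

*in $\omega_1\times(0,d)\times(-h/2,h/2)$, with Neumann conditions at $y=0,d$. Set $n=\int_0^dbf\,dy$. Then, for $\tau\ge C/h$,*

$$\|f\|_{L^2(\omega_2\times(0,d)\times(-ah,ah))}\le e^{C\tau}\|n\|_{L^2}+e^{-\tau}\|f\|_{L^2_tH^1}.$$

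*Proof.* Move a constant from $q$ to $\beta$ so that $\mu_0\ge1$. Put $P=\partial_t-\epsilon_2\partial_{xx}-\beta$ and $M_f=\|f\|_{L^2_tH^1}$. The modes $f_k=\langle f,\psi_k\rangle$ satisfy $(P+\mu_k)f_k=0$, and $n=\sum_kb_kf_k$. Define

$$G(x,s,t)=\mathbf 1_{s>0}\sum_kb_kf_k(x,t)\frac{1-\cos(\sqrt{\mu_k}\,s)}{\mu_k}.$$

By Cauchy–Schwarz, the series converges in $L^2_tH^1$ on bounded $s$-intervals, with norm at most $CM_f$. Each term and its $s$-derivative vanish at $s=0$. Hence, for $s$ ranging over all of $\mathbb R$,

$$(P-\partial_{ss})G=-\mathbf 1_{s>0}\,n.\tag{8}$$

The frequencies $0,\pm\sqrt{\mu_k}$ are uniformly separated, since the eigenvalues are simple and $\sqrt{\mu_k}=\sqrt{\nu_k}+O(1/k)$. For such frequencies $\theta_j$, Ingham's inequality [15] gives $\sum|a_j|^2\le C\int_0^L|\sum a_je^{i\theta_js}|^2ds$ for some $L$. Thus

$$\sum_k\frac{b_k^2}{\mu_k^2}|f_k(x,t)|^2\le C\int_0^L|G(x,s,t)|^2ds.\tag{9}$$

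*Estimate of $G$.* Fix $x_1\in\omega_1$ and set $\eta=-s-B(x-x_1)^2$. Take $B$ so large that $K=\{s\ge0,\ \eta\ge-L-3\}$ is compact in $\omega_1\times\mathbb R$, and let $\omega_2=\{B(x-x_1)^2<1\}$. Choose $\zeta$ smooth, equal to one on $[-L-2,\infty)$ and to zero on $(-\infty,-L-3]$.

Apply Lemma 3 to $\zeta(\eta)\chi G$ with $A=16$, using (8). The term containing $\beta$ is absorbed, and $\Phi\le\tau$ on the support. The cutoff errors have norm at most $CM_f/h$ and are supported where $\Phi\le\tau e^{-\gamma(L+2)}$. On $\mathcal R=\omega_2\times(0,L)\times(-ah,ah)$, the cutoffs equal one and $\Phi\ge\tau(e^{-\gamma(L+1)}-16a^2)$. For small $a$, it follows that

$$\|G\|_{L^2(\mathcal R)}\le Ce^{\tau}\|n\|+Ch^{-1}e^{-c\tau}M_f,\qquad\tau\ge C/h.\tag{10}$$

*High modes.* These are handled by an Agmon-type estimate. Let $\zeta_1\in C_c^\infty(\omega_1)$ be nonnegative and equal to one on $\omega_2$, and put $E=e^{\tau\zeta_1\chi}-1$. Testing $(P+\mu_k)f_k=0$ with $E^2f_k$ gives, for $\tau\ge1/h$,

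$$(\mu_k-\|\beta\|_\infty)\iint E^2f_k^2\le\iint(\epsilon_2E_x^2+|EE_t|)f_k^2\le C\tau^2\iint(E^2+1)f_k^2.$$

For a suitable $C_2$ and $\mu_k\ge C_2\tau^2$, this implies $\|Ef_k\|\le\|f_k\|$. Hence

$$\|f_k\|_{L^2(\omega_2\times(-ah,ah))}\le2e^{-\tau}\|f_k\|_{L^2}.$$

*Low modes.* If $\mu_k<C_2\tau^2$, then $k\le C\tau$, so $\mu_k/|b_k|\le e^{C\tau}$ by (5). Combining (9) with the high-mode estimate gives

$$\|f\|_{L^2(\omega_2\times(0,d)\times(-ah,ah))}\le e^{C\tau}\|G\|_{L^2(\mathcal R)}+2e^{-\tau}M_f.$$

Insert (10), with a large multiple of $\tau$ as its parameter. Replacing $\tau$ by $2\tau$ removes the remaining constant factors. ∎

Information on a complete cross-shore strip propagates through couplings of any size.

**Proposition 5 (From a strip to the whole domain).** *Let $\omega_2$ be a bounded open interval. For $0<h\le1$ and $\tau\ge C/h$, every solution of (2) on $(-h,h)$ satisfies*

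$$N(h)\le e^{C\tau}\Sigma+e^{-\tau}N(-h),$$

*where $\Sigma=\|p\|_{L^2(\omega_2\times(-h,h))}+\|\varphi\|_{L^2(\omega_2\times(0,d)\times(-h,h))}$.*

*Proof.* Fix $x_1\in\omega_2$. Take $\zeta\in C_c^\infty(\mathbb R)$ equal to one on $[x_1,x_1+2\ell]$, with $\zeta'$ supported in $\omega_2\cup(\omega_2+2\ell)$. The pair $\zeta\chi(p,\varphi)$ solves (2) with the source $\zeta\chi'(p,\varphi)$ and, in the two equations respectively, the further sources

$$
\chi\Big(\epsilon_1\zeta''p-\zeta'\lambda_2\int_0^db\varphi\,dy\Big)-2\epsilon_1\partial_x(\chi\zeta'p),\qquad
\chi(\epsilon_2\zeta''\varphi-\zeta'\lambda_1p)-2\epsilon_2\partial_x(\chi\zeta'\varphi).
$$

By periodicity, these have the form $f+\partial_xF$ with $\|f\|+\|F\|\le C\Sigma$.

Apply Lemma 3 on $\mathbb R$ and on $\mathbb R\times\mathbb T$, with $\eta=x$, the same $\gamma$, and $A=16\max_{\operatorname{supp}\zeta}\rho$. The weight is independent of $y$, so it commutes with the cross-shore integral. In the sum of the two estimates, the coupling terms carry a factor $\tau$, against $\tau^{3/2}$ on the left. They are absorbed, as are the reaction terms.

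One has $\Phi\le0$ on the support of $\zeta\chi'$. For a small $a'$, one has $\Phi\ge c\tau$ when $|t|\le a'h$ and $x\in\operatorname{supp}\zeta$. Therefore

$$\|N\|_{L^2(-a'h,a'h)}\le e^{C\tau}\Sigma+Ch^{-1}e^{-c\tau}N(-h).$$

By (4), $N(h)\le Ch^{-1/2}\|N\|_{L^2(-a'h,a'h)}$. Replacing $\tau$ by a large multiple completes the proof. ∎

It remains to recover the cross-shore average from the shoreline observation.

**Theorem 6 (Shoreline observability).** *Let $\omega\times J$ be an anchored actuated transect for (2), and let $b$ satisfy (5). For every $(t_*,t_*+\delta)\subset J$ with $\delta\le1$, every solution of (2) satisfies*

$$N(t_*+\delta)\le e^{C/\delta}\|gp\|_{L^2(t_*,t_*+\delta;X)}.\tag{11}$$

*Proof.* Consider a subinterval of $J$ of length $2h\le1$, translated to $(-h,h)$. Set

$$M=N(-h),\qquad O=\|p\|_{L^2(\omega\times(-h,h))}\le CM.$$

Call a quantity *dominated* if, for some $C$, it is at most $e^{C\tau}O+e^{-\tau}M$ for all $\tau\ge C/h$. Finite sums of dominated quantities are dominated. So is any quantity bounded by

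$$e^{C/h}\big(e^{C\tau}\Theta+e^{-c\tau}M\big)\quad\text{for all }\tau\ge C/h,$$

where $\Theta$ is dominated. Both facts follow by replacing the parameters with large multiples of $\tau$.

*Step 1: removal of the return coupling.* Let $\varphi^0$ solve the second equation of (2), with the given $p$, on $\omega\times(0,d)\times(-h,h)$. Impose zero initial data, Dirichlet conditions for $x\in\partial\omega$, and Neumann conditions in $y$. Its energy norm is at most $CO$.

Then $f=\varphi-\varphi^0$ solves (7), with energy norm at most $CM$. Put $n=\int_0^dbf\,dy$.

Choose intervals $\omega'\Subset\omega''\Subset\omega$ such that $\omega'$ contains $\overline{\omega_1}$, and also $x_0$ or $\overline{\omega_0}$. By interior parabolic regularity, $f_t$ and the second spatial derivatives of $f$ have $L^2$ norms at most $CM/h$ for $x\in\omega''$ and $t>-3h/4$.

*Step 2: recovery up to a function of time.* Let $\mathcal Q=\omega'\times(-h/2,h/2)$. Let $m(t)$ be the mean of $\lambda_2n$ over $\omega'$, and set $Z=\lambda_2n-m$. The first equation of (2) gives

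$$\partial_x(\lambda_2n)=p_t-\epsilon_1p_{xx}-\alpha_1p-\partial_x\Big(\lambda_2\int_0^db\varphi^0dy\Big).$$

Mollify in $(x,t)$ at a scale $r\le ch$. The mollified right-hand side has $L^2(\mathcal Q)$ norm at most $Cr^{-2}O$. Since $\lambda_2$ is Lipschitz, mollification changes $\lambda_2n$ by at most $CrM/h$ in $L^2(\mathcal Q)$. Poincaré's inequality in $x$ gives

$$\|Z\|_{L^2(\mathcal Q)}\le C(r^{-2}O+rM/h).$$

Taking $r=e^{-\tau}$ shows that this norm is dominated. So is $\|Z\|_{L^2_tL^\infty_x}$, because $\|Z\|_\infty^2\le C\|Z\|_{L^2}\|Z\|_{H^1}$ on $\omega'$.

*Step 3: recovery of $m$.* Assume (A1), and denote the second difference at $x_0$ by $\delta_r^2$. Expanding $\delta_r^2Z=\delta_r^2(\lambda_2n)$, with $\lambda_2$ Lipschitz and $H^2\subset C^{1,1/2}$, gives

$$\kappa r|(\lambda_2n)(x_0)|\le|n(x_0)\,\delta_r^2\lambda_2|\le4\|Z\|_\infty+Cr^{3/2}\|n\|_{H^2(\omega')}.$$

Since $m=(\lambda_2n)(x_0)-Z(x_0)$,

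$$\|m\|_{L^2}\le C\big(r^{-1}\|Z\|_{L^2_tL^\infty_x}+r^{1/2}M/h\big).$$

Thus $\|m\|_{L^2}$ is dominated.

Assume instead (A2). Every $\partial_x^jf$ then solves (7). Caccioppoli's inequality on $j$ equally spaced nested cylinders gives

$$\|\partial_x^jn\|_{L^2(\omega''\times(-h/2,h/2))}\le C^{j+1}\big(j+\sqrt{j/h}\big)^jM\le e^{C/h}C^jj!\,M.$$

The last step uses $(1+(jh)^{-1/2})^j\le e^{j/2+1/(2h)}$. Hence $x\mapsto n(x,\cdot)\in L^2(-h/2,h/2)$ is holomorphic in a fixed complex neighborhood of $\overline{\omega'}$, with bound $e^{C/h}M$. Its Chebyshev partial sums $\Pi_j$ therefore satisfy

$$\|n-\Pi_j\|_{L^2(\mathcal Q)}\le e^{C/h}e^{-2c_1j}M$$

for a fixed $c_1>0$. Apply (A2), with exponent $c_1$, to $\Pi_j(\cdot,t)/m(t)$ whenever $m(t)\ne0$. This gives

$$\|m\|_{L^2}\le Ce^{c_1j}\|Z\|_{L^2(\mathcal Q)}+e^{C/h}e^{-c_1j}M.$$

Taking $j=\lceil\tau\rceil$ shows again that $\|m\|_{L^2}$ is dominated.

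*Step 4: recovery of the state.* Since $\lambda_2$ is bounded away from zero on $\omega_1$, the norm of $n$ on $\omega_1\times(-h/2,h/2)$ is dominated. By Proposition 4, so are the norms of $f$ and $\varphi$ on $\omega_2\times(0,d)\times(-ah,ah)$. Proposition 5 on $(-ah,ah)$ and (4) now give

$$N(h)\le e^{C_*\tau}O+e^{-\tau}N(-h),\qquad\tau\ge C_*/h.\tag{12}$$

*Step 5: iteration.* The last term is removed by a telescoping argument of the kind used in [16]. Set

$$\varrho=1+\frac1{C_*+1},\qquad t_j=t_*+\delta\varrho^{-j},\qquad\tau_j=\frac{2C_*}{t_j-t_{j+1}}=\tau_0\varrho^j.$$

Then $\sum_{i<j}\tau_i=(C_*+1)(\tau_j-\tau_0)$. Apply (12) successively on the intervals $(t_{j+1},t_j)$. The remainder tends to zero because $N$ is bounded. Hence

$$N(t_*+\delta)\le e^{(C_*+1)\tau_0}\sum_{j\ge0}e^{-\tau_j}\,\|p\|_{L^2(\omega\times(t_*,t_*+\delta))}.$$

Since $\tau_0$ is a fixed multiple of $1/\delta$ and $|g|\ge g_0$ on $\omega$, this proves (11). ∎

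### 3.2 Null Controllability and Minimal Time

The hypotheses on a transect are preserved by time reversal, so Theorem 6 applies to the adjoint of (1).

**Theorem 7 (Null controllability from one transect).** *Suppose that (1) has an anchored actuated transect $\omega\times J$ with a nonresonant profile, and that $J\subset(D,T)$. Then (1) is null controllable at time $T$. The delayed input can be confined, apart from its prescribed history, to any subinterval of $J$ of length $\delta\le1$, with*

$$\|U\|_{L^2(0,T;X)}\le e^{C/\delta}\|\Xi(0)\|.$$

*Here $C$ may depend on $T$, but not on $\delta$.*

*Proof.* Let $J'\subset(0,T-D)$ be the time reversal of the chosen subinterval. The part of (3) determined by $\Xi(0)$ is

$$\langle\xi(0),(p,\varphi)(T)\rangle+\int_{T-D}^T\langle U(T-t-D),gp(t)\rangle\,dt.\tag{13}$$

By (11) and (4), its modulus is at most $e^{C/\delta}\|\Xi(0)\|\,\|gp\|_{L^2(J';X)}$. It is therefore a bounded linear functional of $gp|_{J'}$.

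The Riesz theorem provides an input of the stated size that cancels (13) in (3) for every adjoint solution. Thus $\xi(T)=0$. This input vanishes on $(T-D,T)$, so $z(T)=0$. ∎

When the additive form is global, nonresonance can be dropped and the minimal time is determined exactly.

**Theorem 8 (Minimal control time).** *Let $\alpha_2=q(y)+\beta(x,t)$ on $\Omega\times\mathbb R_+$, and let $\omega\times\mathbb R_+$ be an anchored actuated transect. For arbitrary bounded $\alpha_1$ and $\lambda_1$, system (1) is null controllable at every time $T>\max\{D,T_q\}$ and at no time $T<\max\{D,T_q\}$.*

*Proof.* Let $T>\max\{D,T_q\}$, and choose $0<\delta<\min\{1,T-D,T-T_q\}$. Define

$$\Lambda\psi_k=(k+1)b_k\psi_k,\qquad b_k=\int_0^d\psi_k\,dy.$$

By (6), the multipliers are bounded. Thus $\Lambda$ is bounded on $L^2(0,d)$ and on the form domain $H^1(0,d)$, and it commutes with $A_q$.

If $(p,\varphi)$ solves (2) with $b\equiv1$, then $(p,\Lambda\varphi)$ solves (2) with $\lambda_1$ replaced by $\Lambda\lambda_1$ and $b$ replaced by $\sum_k(k+1)^{-1}\psi_k$. The latter function satisfies (5). Theorem 6 and (4) give

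$$\sup_{\delta\le t\le T}\|(p,\Lambda\varphi)(t)\|_{\mathcal H}\le C\|gp\|_{L^2(0,\delta;X)}.\tag{14}$$

On $(\delta,T)$, split $\varphi$ into the free evolution of $\varphi(\delta)$ under (7) and the response to $\partial_x(\lambda_1p)$. The response is bounded by (14) and the energy estimate. In the free evolution, the norm of the $k$th mode is multiplied by at most

$$Ce^{-\mu_k(T-\delta)}\le C'(k+1)|b_k|,$$

because $T-\delta>T_q$. The free part is therefore bounded at time $T$ by $C\|\Lambda\varphi(\delta)\|$. Consequently, (13) is bounded by $C\|\Xi(0)\|\,\|gp\|_{L^2(0,\delta;X)}$, and the proof of Theorem 7 applies.

Conversely, null controllability at time $T$ implies $T\ge D$. By (3) and the closed graph theorem, it also implies

$$N(T)\le C\|gp\|_{L^2(0,T;X)}.\tag{15}$$

Let $w$ solve $w_t=\epsilon_2w_{xx}+\beta w$ with Neumann conditions and $w(0)=1$. The comparison principle gives $w\ge e^{-\|\beta\|_\infty t}$.

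The pair $(0,e^{-\mu_kt}w\psi_k)$ solves (2) up to a source of $L^2(0,T;\mathcal V')$ norm at most $C|b_k|$. By (4), the exact solution with the same initial value differs from it by at most $C|b_k|$. Then (15) gives $e^{-\mu_kT}\le C|b_k|$ for every $k$, whence $T\ge T_q$. ∎

The two times combine through a maximum because the cross-shore modes continue to dissipate while the input is in transit.

Anchoring cannot simply be omitted. In the alongshore-uniform case, the resulting loss is exactly the alongshore mean.

**Theorem 9 (Alongshore-uniform bathymetry).** *Let $\alpha_2=q(y)+\beta(t)$ and $\lambda_2=\lambda_2(t)$ everywhere, with $q$ nonresonant. Suppose that there is an actuated transect with $J\subset(D,T)$. A state can be steered to zero at time $T$ if and only if $\int_Iv(x,y,0)\,dx=0$ for almost every $y$.*

*Proof.* Since $\int_Iu_x\,dx=0$, the function $\bar v=\int_Iv\,dx$ solves $\bar v_t=(\beta-A_q)\bar v$. This evolution is injective, which proves necessity.

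Let $\mathcal N=\{(0,\varphi(y))\}\subset\mathcal H$. This subspace is invariant under (2), and its solutions have $p=0$. Repeat Steps 1 and 2 of Theorem 6. After subtracting a solution in $\mathcal N$, one may take $M=\operatorname{dist}((p,\varphi)(-h),\mathcal N)$.

Now $Z_x=\lambda_2n_x$. Interpolation between $L^2$ and $H^2$ shows that $\|n_x\|_{L^2(\mathcal Q)}$ is dominated. Since $f_x$ solves (7), Proposition 4 shows that its norm on $\omega_2\times(0,d)\times(-ah,ah)$ is dominated.

Take $\zeta\in C_c^\infty(\omega_2)$ with integral one. The function $\bar f=\int\zeta f\,dx$ satisfies

$$\bar f_t=(\beta-A_q)\bar f-\epsilon_2\int\zeta'f_x\,dx.$$

Let $\varphi^*$ solve the homogeneous equation with $\varphi^*(-ah)=\bar f(-ah)$. This initial value has norm at most $CM$. By the energy and Poincaré inequalities, the norm of $\varphi-\varphi^*$ on the same strip is dominated.

Proposition 5, applied to $(p,\varphi-\varphi^*)$, gives (12) with $N$ replaced by the distance to $\mathcal N$. Step 5 then gives (11) for this distance. When $\xi(0)\perp\mathcal N$, this suffices to bound (13), and duality concludes the proof. ∎

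### 3.3 Predictor-Based Finite-Time Feedback

Let $\mathcal S(t,s)$ be the evolution family of the full uncontrolled system (1). Fix a sampling period $T_s>0$ and set $t_n=nT_s$. Following the predictor principle [17, 3], define

$$Y_n=\mathcal S(t_n+D,t_n)\xi(t_n)+\int_0^D\mathcal S(t_n+D,t_n+s)\big(gz(s,t_n),0\big)\,ds.$$

On $(t_n,t_{n+1})$, let $U$ be the solution of least $L^2$ norm of

$$\mathcal S(t_{n+1}+D,t_n+D)Y_n+\int_{t_n}^{t_{n+1}}\mathcal S(t_{n+1}+D,s+D)\big(gU(s),0\big)\,ds=0.\tag{16}$$

This law uses the sampled state and the coefficients on the next interval of length $D+T_s$. Two sufficient conditions are considered.

**(F1)** Each interval $(t_n+D,t_{n+1}+D)$ contains the time interval of an anchored actuated transect with a nonresonant profile. The durations are bounded below, and the profiles, spatial intervals and constants range over a finite set.

**(F2)** The hypotheses of Theorem 8 hold, and $D+T_s>T_q$.

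**Theorem 10 (Finite-time stabilization and robustness).** *Under (F1) or (F2), equation (16) defines a linear feedback of $\Xi(t_n)$, bounded uniformly in $n$. Every closed-loop solution satisfies*

$$\Xi(t)=0,\qquad t\ge D+T_s.$$

*For every $\theta>0$, there are $\delta,C>0$ such that the same controller gives*

$$\|\Xi(t)\|\le Ce^{-\theta t}\|\Xi(0)\|$$

*for every plant whose coefficients $\alpha_i,\lambda_i,g$ differ from the design coefficients by at most $\delta$ in $L^\infty$.*

*Proof.* Apply Theorem 7 or 8 on $(t_n,t_{n+1}+D)$. Equation (16) then has a solution of norm at most $C\|\Xi(t_n)\|$, with $C$ independent of $n$. The solution of least norm depends linearly on $\Xi(t_n)$.

Variation of constants gives $Y_n=\xi(t_n+D)$, so (16) says that $Y_{n+1}=0$. All later inputs vanish by minimality. This proves the settling time.

The same argument applies from any sampling instant. Hence the uniformly bounded maps $\Xi(t_n)\mapsto\Xi(t_{n+1})$ have zero product over any $j=1+\lceil D/T_s\rceil$ consecutive periods.

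By the energy estimate, a perturbation of size $\delta\le1$ changes each map by at most $C\delta$. Each perturbed product thus has norm at most $C'\delta$. It suffices to choose $C'\delta\le e^{-\theta jT_s}$ and to use the energy estimate between sampling instants. ∎

Because a transect may be arbitrarily small, Theorem 10 also reaches coefficients with no additive structure.

**Corollary 11 (Generic stabilization at a prescribed rate).** *Let $|g|$ be bounded away from zero on an open subinterval of $I$. Fix $\alpha_1,\lambda_1,D$ and $T_s$. Among bounded uniformly continuous pairs $(\alpha_2,\lambda_2)$, with the supremum norm, those satisfying (F1) are dense. For each $\theta>0$, the pairs for which (1) is stabilizable at rate $\theta$ contain an open dense set.*

*Proof.* Fix a pair, a number $\varepsilon>0$, and a point $x_0$ of the actuated interval. Let $s_n$ be the midpoint of $(t_n+D,t_{n+1}+D)$.

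The functions $\alpha_2(x_0,\cdot,s_n)$ form a precompact subset of $C[0,d]$. By Proposition 1, they lie within $\varepsilon$ of nonresonant profiles $q_n\in H^2$ taken from a finite set. Likewise, the numbers $\lambda_2(x_0,s_n)$ lie within $\varepsilon$ of nonzero numbers $a_n$ taken from a finite set.

By uniform continuity, $\alpha_2$ and $\lambda_2$ are within $2\varepsilon$ of $q_n(y)$ and $a_n+|x-x_0|$ on disjoint boxes of a fixed size around the points $(x_0,s_n)$. Use translates of one cutoff to replace them by these functions on the boxes of half that size. The modified pair is uniformly continuous and satisfies (F1), with anchoring (A1).

This proves density. The neighborhoods supplied by Theorem 10 give the open dense set. ∎

## 4. Illustration

The simulation in [1] uses $g\ge0.02$ on $I$ and

$$\lambda_2(x)=0.025\big(1+0.1\sin(2\pi x/\ell)\big).$$

Since $\lambda_2'(0)\ne0$, condition (A1) holds at $x_0=0$. The coefficient $\alpha_2$ chosen there is autonomous and symmetric under $y\mapsto d-y$. The antisymmetric part of $v$ therefore follows an injective semigroup that the input does not affect. That plant is not null controllable at any time.

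Now keep all the other coefficients, and take

$$\alpha_2=a_0-a_1y+\beta(x,t),\qquad a_1\ne0,$$

with $a_0$ arbitrary and $\beta$ bounded. For large $a_0$ and $\beta=0$, the bathymetric operator has arbitrarily many unstable modes, so the coercivity hypothesis of [1] fails. Nevertheless, Proposition 1 gives $T_q=0$. By Theorems 8 and 10, the minimal time is $D$, and the feedback (16) brings the state to rest at time $D+T_s$ for every $T_s>0$. This remains true if $g$ is set to zero outside an arbitrarily short interval adjacent to $x=0$.

## 5. Conclusion

A delayed input on a short piece of shoreline can control the entire bathymetric field, without coercivity or small gain, once an anchored transect with a nonresonant profile is available. For a globally additive reaction coefficient and a permanent anchored transect, the minimal time is $\max\{D,T_q\}$, whatever the return coupling $\lambda_1$.

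The transect conditions are sufficient and are not claimed to be necessary. They do not cover an actuator supported only on a set of positive measure. Nor do they cover a purely interior actuator with a nonconstant, analytic, nonvanishing $\lambda_2$. Null controllability in those cases is not settled here.
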